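# Near-Optimal Pruning in Simultaneous Move Games with Few Mixed States

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many simultaneous move games, only a few states require mixed strategies. We ask how the cost of solving a game depends on the number and placement of these states when the algorithm does not know where they are. We consider two-player zero-sum game trees without chance events, with depth $d$ and $b\ge2$ actions per player, and we count evaluations of the $b^{2d}$ leaves. We describe a deterministic algorithm that computes an exact equilibrium of every such game. If no play passes through more than $k<d$ mixed states, it makes at most $46b(30b)^k(2b-1)^d$ evaluations under any move ordering. Every deterministic algorithm that is correct on all games needs $\Omega\big(b(b/2)^k(2b-1)^d\big)$ evaluations in the worst case on this class. When the total number of mixed states is bounded instead, our upper and lower bounds match up to an absolute constant. In contrast, serialized alpha-beta search can evaluate every leaf of a game that has no mixed state. Finally, if we are only promised that the whole game has a pure equilibrium, the deterministic worst-case cost of computing its value is exactly $(2b-1)^d$, while that of finding an optimal first move is at least $b^{2d-2}$.

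*Keywords:* simultaneous move games, backward induction, alpha-beta pruning, saddle points, query complexity, Nash equilibrium

## 1. Introduction

The theory of search in sequential games describes how much of a tree can be pruned. With perfect move ordering, alpha-beta evaluates about the square root of the number of leaves. In the worst case, every deterministic algorithm evaluates all of them [1].

Simultaneous moves add a further difficulty, since the value of a state that requires mixing can depend on all of its successors. Such states are often rare or concentrated in a few stages. Bošanský et al. [2] count them in their benchmark domains. Their Oshi-Zumo instance has 30 among roughly 258,000 states, and their pursuit-evasion instance has several thousand, all in the last three stages. Their algorithms BI$\alpha\beta$ and DO$\alpha\beta$ exploit this structure by running alpha-beta on two serializations of each subgame.

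This paper asks what those counts imply: *how many leaves must be evaluated to solve a game that has few mixed states?* One might expect a game without mixed states to be as hard as its serialization. We show that it is much easier. The worst-case branching factor falls from $b^2$ to $2b-1$, without any help from move ordering. Each mixed state along a play then multiplies the cost by $\Theta(b)$.

The main obstacle is that the algorithm does not know which states are mixed. Deciding whether a matrix has a saddle point can require all of its entries [3], so testing every state would cancel the savings. We avoid most of these tests by inferring that a state is pure from the difficulty of its subgames.

Section 2 gives the definitions and Section 3 discusses earlier work. Section 4 presents the algorithm, and Section 5 proves the lower bounds. Section 6 studies games in which only the equilibrium strategies are assumed to randomize rarely. Section 7 concludes.

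### 1.1. Novel Contributions

All results concern leaf evaluations in uniform trees without chance events.

- We give an exact algorithm whose branching factor tends to $2b-1$ whenever each play contains $o(d)$ mixed states (Theorem 4.6 and Corollary 4.7). To our knowledge, no worst-case branching factor below $b^2$ was known for solving these games, even without mixed states.
- We prove that it is worst-case optimal among deterministic exact algorithms, up to an absolute constant for a given number of mixed states, and up to a factor $2^{O(k+1)}$ for $k$ mixed states per play (Theorem 5.4).
- We extend the two serialized bounds to a hierarchy indexed by how often each player may randomize. A number between two such bounds can be found cheaply, which gives the value whenever they agree (Theorems 6.1 and 6.2).
- We show that a pure equilibrium at the root does not make it cheap for a deterministic algorithm to certify the value or to find an optimal move (Proposition 6.3).

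## 2. Simultaneous Move Games

A game is a tree of depth $d$ with root $s_0$. In each nonterminal state $s$, player 1 chooses a row $r\in\{1,\dots,b\}$ and player 2 simultaneously chooses a column $c\in\{1,\dots,b\}$, where $b\ge2$. Both observe the successor $s_{rc}$. Each leaf $s$ has a real utility $u(s)$, which player 1 maximizes and player 2 minimizes. The *height* $h(s)$ is the distance from $s$ to the leaves. Throughout, we write
$$q=2b-1 .$$

For a matrix $M$, let $\operatorname{val}(M)$ be its value in mixed strategies, and let
$$\operatorname{lo}(M)=\max_r\min_c M_{rc},\qquad \operatorname{hi}(M)=\min_c\max_r M_{rc}.$$
All three are monotone in $M$, and $\operatorname{lo}\le\operatorname{val}\le\operatorname{hi}$. The value of a leaf is $V(s)=u(s)$. For other states, $V(s)=\operatorname{val}(A(s))$, where $A(s)_{rc}=V(s_{rc})$.

**Definition 2.1 (Mixed State).** *A nonterminal state $s$ is pure if $\operatorname{lo}(A(s))=\operatorname{hi}(A(s))$, and mixed otherwise.*

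**Definition 2.2 (Mixing Depth).** *The mixing depth $\mu(s)$ is the largest number of mixed states on a path from $s$ to a leaf, including $s$.*

We use two immediate facts.

- **(F1)** Every successor $s'$ of $s$ has $\mu(s')\le\mu(s)$, and the inequality is strict if $s$ is mixed.
- **(F2)** If $\mu(s)>k\ge0$, the subgame at $s$ contains a mixed state $s'$ with $\mu(s')>k$. The first mixed state on a maximizing path is one.

**Definition 2.3 (The Class $\mathcal G(k,m)$).** *For integers $0\le k<d$ and $m\ge0$, the class $\mathcal G(k,m)$ consists of the games that have at most $m$ mixed states $s$ with $\mu(s)>k$.*

Thus $\mathcal G(k,0)$ contains the games with at most $k$ mixed states per play, and $\mathcal G(0,m)$ contains the games with at most $m$ mixed states in total. The cost of solving $\mathcal G(k,m)$ is governed by
$$\Phi(k,m)=\max_{0\le t<d-k} n_t\,q^{d-t},\qquad n_0=1,\quad n_t=\min\{b^{2t},b^2m\}\ \text{ for } t\ge1. \tag{1}$$
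We have $\Phi(k,0)=q^d$. For $m\ge1$, we have $n_t\le b^{t+1}\sqrt m$, and hence $\Phi(k,m)\le b\sqrt m\,q^d$.

An algorithm knows $b$ and $d$ and learns utilities by *evaluating* leaves. It is *exact* if it returns $V(s_0)$ on every game. Our upper bounds count repeated evaluations, while our lower bounds count distinct leaves.

A game with fewer actions or shorter branches can be made uniform by duplicating actions and appending constant subgames. This preserves $\mu(s_0)$, so the upper bounds for $\mathcal G(k,0)$ also cover such games.

## 3. Related Work

### 3.1. Exact Game-Tree Search

Knuth and Moore [1] analyze the best and worst cases of alpha-beta, and Saks and Wigderson [4] analyze randomized evaluation of sequential trees. For simultaneous moves, Saffidine et al. [5] prune dominated actions using linear programs. Bošanský et al. [2, 6] combine serialized alpha-beta bounds with the double-oracle method. They report large experimental gains and propose a formal study of the limits of pruning as future work.

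Our outermost procedure follows BI$\alpha\beta$: it expands a state only if two bounds disagree. The difference lies in how the bounds are computed.

### 3.2. Saddle Points of Matrices

Llewellyn et al. [3] show that finding a saddle point can require reading the whole matrix. Bienstock et al. [7] find a strict saddle point with $O(b)$ reads.

The closest work to ours is by Dallant et al. [8]. They adapt the algorithm of [7] to find a *pseudo-saddlepoint*, an entry between $\operatorname{lo}(M)$ and $\operatorname{hi}(M)$, with $2b-1$ reads. They also apply it recursively to blocks of one matrix. Lemma 4.2 below is their result, and our base procedure $\mathrm{Guess}_0$ is their recursion applied to a game tree. They do not consider mixed states or strategies that react to earlier moves.

Dallant [9] finds strict saddle points in deterministic linear time. Maiti et al. [10] bound the number of queries for a single matrix game in terms of the size of its equilibrium supports.

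### 3.3. Limited Randomization and Sampling

Work on repeated games with limited randomness studies the payoffs that a restricted player can secure [11, 12]. We use a restriction of this kind as a measure of search cost. Sparse sampling [13] gives approximate solutions of large stochastic games, whereas all solutions in this paper are exact.

## 4. Strategy Computation

We first show that serialization can miss all of the available pruning (Subsection 4.1). We then recall the matrix subroutine (Subsection 4.2), use it to compute bounds (Subsection 4.3), and insert these bounds into backward induction (Subsection 4.4).

### 4.1. Serialized Alpha-Beta without Mixed States

Both BI$\alpha\beta$ and DO$\alpha\beta$ start by searching the two serializations of the whole game. Consider the one in which player 1 moves first at every stage.

**Proposition 4.1.** *There is a game with utilities in $\{0,1\}$ and no mixed states on which this search, started with any window containing $(0,1)$, evaluates all $b^{2d}$ leaves. With independent uniformly random move orders, it evaluates at least $((b+1)^2/4)^d$ leaves in expectation.*

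**Proof.** For $z\in\{0,1\}$, let $G^z_0$ be a leaf of utility $z$. In $G^z_h$, the successor $(r,c)$ is $G^1_{h-1}$ if $c<b$, it is $G^0_{h-1}$ if $r<c=b$, and it is $G^z_{h-1}$ if $r=c=b$. By induction, $(b,b)$ is a saddle point of value $z$, so no state is mixed.

Search $G^1_d$ with actions in increasing order. Player 1 can find the value 1 only in the last row, and player 2 can find the value 0 only in the last column. Hence nothing is cut off.

With random orders, on average $(b-1)/2$ rows of $G^1_h$ precede row $b$. In each of them, on average $(b-1)/2$ copies of $G^1_{h-1}$ precede the zero. Row $b$ contains $b$ more copies. All of these are searched with a window containing $(0,1)$, and $(b-1)^2/4+b=(b+1)^2/4$. The claim follows by induction. □

### 4.2. Pseudo-Saddlepoints

We need the fact that the procedure of [7, 8] starts with the diagonal, so we include a short proof.

**Lemma 4.2** ([8, Theorem 8])**.** *There is a deterministic procedure* Saddle *that reads the $b$ diagonal entries of a $b\times b$ matrix $M$, then reads $b-1$ further entries, and returns a number $p$ with $\operatorname{lo}(M)\le p\le\operatorname{hi}(M)$.*

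**Proof.** We need every row to contain an entry at most $p$, and every column an entry at least $p$. Suppose that we know $n$ entries of an $n\times n$ matrix, one in each row and column. We show that $n-1$ further reads suffice. For $n=1$, return the entry.

For $n>1$, take a smallest known entry $\alpha=M_{rc}$ and a largest one $\beta=M_{r'c'}$, in different positions. Delete row $r$ and column $c'$, and read $M_{r'c}$. The remaining matrix again has a known entry in each row and column, so induction gives a number $p'$ for it. Return the median $p$ of $\alpha,p',\beta$.

If $p'>\beta$, then $p=\beta$ and every row has a known entry at most $p$. Otherwise $p=\max\{\alpha,p'\}$, row $r$ contains $\alpha$, and every other row contains an entry at most $p'$. The argument for columns is symmetric. □

Given correct successor values, Saddle returns the value of any pure state. It does not reveal whether the state is pure.

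### 4.3. Guessing and Certifying Values

We use three mutually recursive procedures. The procedure $\mathrm{Guess}_k(s)$ returns $V(s)$ if $\mu(s)\le k$, and may be wrong otherwise. The procedures $\mathrm{Lower}_k$ and $\mathrm{Upper}_k$ use guesses to choose strategies, and they return bounds that are valid in every game.

Besides a value, $\mathrm{Guess}_k$ returns a flag. A raised flag reports that the subgame already has mixing depth $k$. If the predecessor also has mixing depth at most $k$, then it is pure by (F1), and Saddle applies without a test.

The procedure first examines the diagonal successors (Algorithm 1). If none raises its flag, these $b$ calls turn out to have been cheap. The savings pay for an attempt to solve the state using parameter $k-1$ in all successors.

```
Algorithm 1: Guess_k(s), returning (value, flag)

1  if s is a leaf then return (u(s), false)
2  call Guess_k(s_rr) for r = 1, ..., b
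3  if k >= 1 and no call in line 2 raised its flag then
4      M_rc <- value of Guess_{k-1}(s_rc), for all r, c
5      for each row r: choose c minimizing M_rc;
           test whether Upper_{k-1}(s_rc) <= M_rc
6      for each column c: choose r maximizing M_rc;
           test whether Lower_{k-1}(s_rc) >= M_rc
7      if all 2b tests succeed then return (val(M), false)
8  p <- Saddle applied to the values of Guess_k(s_rc),
        reusing line 2 and making b-1 further calls
9  return (p, true)
```

Algorithm 2 computes the lower bound. The procedure $\mathrm{Upper}_k$ is obtained by exchanging the roles of the players.

```
Algorithm 2: Lower_k(s)

1  if s is a leaf then return u(s)
2  M_rc <- value of Guess_k(s_rc), for all r, c
3  if k = 0 or lo(M) = hi(M) then
4      choose r maximizing min_c M_rc; play r in s
5      return min_c Lower_k(s_rc)
6  B_rc <- Lower_{k-1}(s_rc), for all r, c
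7  play an optimal row strategy of B in s
8  return val(B)
```

The strategy produced by $\mathrm{Lower}_k(s)$ consists of its choice in $s$ and the strategies produced by the calls in line 5 or line 6. It is arbitrary in states that it cannot reach.

#### 4.3.1. Theoretical Properties

**Lemma 4.3.** *In every game, $\mathrm{Lower}_k(s)\le V(s)\le\mathrm{Upper}_k(s)$, and each bound is guaranteed by the strategy produced with it.*

**Proof.** We use induction on the height. The claim holds at leaves. Otherwise, the strategies from line 5 or line 6 guarantee the numbers returned by those calls. The choice in $s$ then guarantees the returned number against every column. The upper bound is symmetric. □

**Lemma 4.4.** *If $\mu(s)\le k$, then $\mathrm{Guess}_k(s)$, $\mathrm{Lower}_k(s)$ and $\mathrm{Upper}_k(s)$ all return $V(s)$. If in addition $\mathrm{Guess}_k(s)$ raises its flag, then $\mu(s)=k$.*

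**Proof.** We use induction on the height, for all $k$ simultaneously. Leaves are immediate. By (F1), the induction hypothesis with parameter $k$ applies to every successor of $s$.

Consider $\mathrm{Guess}_k$. If $k=0$, then $s$ is pure and Lemma 4.2 gives the claim. For $k\ge1$, there are two cases.

*The procedure reaches line 8.* We claim that some successor has mixing depth $k$. If a diagonal call raised its flag, this is the induction hypothesis. Otherwise a test failed at some successor $s'$. If $\mu(s')\le k-1$, both sides of that test would equal $V(s')$ and it would have succeeded. This proves the claim. By (F1), $s$ is pure and $\mu(s)=k$. Saddle receives entries of $A(s)$, so it returns $V(s)$.

*The procedure returns in line 7.* If $s$ is mixed, all successors have mixing depth at most $k-1$, so $M=A(s)$. If $s$ is pure, the successful tests and Lemma 4.3 give
$$\operatorname{lo}(A(s))\le\operatorname{lo}(M)\le\operatorname{val}(M)\le\operatorname{hi}(M)\le\operatorname{hi}(A(s)),$$
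and both ends equal $V(s)$. In either case, $\operatorname{val}(M)=V(s)$.

Now consider $\mathrm{Lower}_k$, where $M=A(s)$. If $s$ is pure, line 4 selects an optimal row and the calls in line 5 return exact values. If $s$ is mixed, then $k\ge1$ and all successors have mixing depth at most $k-1$, so $B=A(s)$. The proof for $\mathrm{Upper}_k$ is symmetric. □

The cost bounds require no assumption on the game. This matters because the procedures are also called on subgames whose mixing depth exceeds their parameter.

**Lemma 4.5.** *Let $g_k=(15b)^k$, and let $s$ be a state of height $h$ in any game.*

*(a) $\mathrm{Guess}_k(s)$ makes at most $g_kq^h$ evaluations.*

*(b) If $k\ge1$ and it does not raise its flag, it makes at most $10b\,g_{k-1}q^h$ evaluations.*

*(c) $\mathrm{Lower}_k(s)$ and $\mathrm{Upper}_k(s)$ each make at most $2b\,g_kq^h$ evaluations.*

**Proof.** All claims hold for $h=0$. For $h\ge1$, we use induction and measure costs in units of $q^{h-1}$. Note that $3b\le2q$.

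The procedure $\mathrm{Guess}_0$ makes $q$ recursive calls, which gives (a) for $k=0$. Let $k\ge1$. If a diagonal call raises its flag, the procedure makes only $q$ calls of $\mathrm{Guess}_k$, at a total cost of at most $qg_k$.

Otherwise, line 2 costs at most $10b^2g_{k-1}$ by (b). Lines 4–6 cost at most
$$b^2g_{k-1}+2b\cdot2b\,g_{k-1}=5b^2g_{k-1}.$$
The cost through line 7 is therefore at most $15b^2g_{k-1}=bg_k$. Since $15b^2\le10bq$, this proves (b). Line 8 adds at most $(b-1)g_k$, for a total of at most $qg_k$. This proves (a).

In $\mathrm{Lower}_k$, line 2 costs at most $b^2g_k$. It is followed either by line 5, which costs at most $2b^2g_k$, or by line 6, which costs at most $2b^3g_{k-1}\le2b^2g_k$. The total is at most $3b^2g_k\le2bq\,g_k$. The same holds for $\mathrm{Upper}_k$, which proves (c). □

### 4.4. Backward Induction with Certified Bounds

Algorithm 3 uses the new bounds in place of the serialized ones.

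```
Algorithm 3: Solve_k(s)

1  if s is a leaf then return u(s)
2  if h(s) > k and Lower_k(s) = Upper_k(s) then
3      keep the two strategies and return the common bound
4  A_rc <- Solve_k(s_rc), for all r, c
5  keep an equilibrium of A in s and return val(A)
```

**Theorem 4.6.** *The algorithm $\mathrm{Solve}_k$ returns the value and a Nash equilibrium of every game. On a game in $\mathcal G(k,m)$, it makes at most*
$$23\,b\,(15b)^k\,\Phi(k,m)$$
*evaluations.*

**Proof.** By Lemma 4.3, a return in line 3 gives the exact value and optimal strategies. Correctness follows by backward induction.

Write $\Phi=\Phi(k,m)$. Suppose that line 4 is executed in a state $s$ of height greater than $k$. Then $\mu(s)>k$ by Lemma 4.4. By (F2), its subgame contains one of the at most $m$ states counted in Definition 2.3. Subgames at the same depth are disjoint, so there are at most $m$ such states $s$ at each depth. Hence $\mathrm{Solve}_k$ is called on at most $n_t$ states at each depth $t\le d-k$.

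By Lemma 4.5, all executions of line 2 together cost at most $4bg_k\sum_{t<d-k}n_tq^{d-t}$. The terms with $n_t=b^{2t}$ increase with ratio $b^2/q\ge4/3$, so they sum to at most $4\Phi$. The remaining terms decrease with ratio $1/q\le1/3$, so they sum to at most $\frac32\Phi$. This part therefore costs at most $22bg_k\Phi$.

Each call at depth $d-k$ performs plain backward induction and costs $b^{2k}$. Together these calls cost at most
$$n_{d-k}b^{2k}\le b^{2k+2}n_{d-k-1}\le b^{k+1}\,n_{d-k-1}q^{k+1}\le bg_k\Phi .$$
Adding the two parts gives the bound. □

The algorithm does not use $m$, and it need not be given $k$ either.

**Corollary 4.7.** *There is one deterministic exact algorithm that returns an equilibrium and, for all $0\le k<d$ and $m\ge0$, makes at most $46b(30b)^k\Phi(k,m)$ evaluations on $\mathcal G(k,m)$.*

**Proof.** Interleave $\mathrm{Solve}_0,\dots,\mathrm{Solve}_{d-1}$ and stop when one of them finishes. Let $\mathrm{Solve}_k$ make its evaluations at the time steps that are odd multiples of $2^k$. It completes $n$ evaluations before step $2^{k+1}n$. □

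These bounds also control the remaining work. Every nonterminal call makes at least two recursive calls, so the number of calls in a run of $\mathrm{Solve}_k$ is at most twice the number of evaluations. Each call performs $O(b^2)$ elementary operations and solves at most one $b\times b$ matrix game.

## 5. Limits of Pruning

### 5.1. Adversaries

Let $\mathcal F_0$ and $\mathcal F_1$ be families of games of the same height. An *$n$-adversary* for this pair answers evaluations so that, while fewer than $n$ distinct leaves have been evaluated, its answers are consistent with a game in each family.

We compose adversaries in the standard way for decision trees (see, e.g., [14]). A subgame run by an $n$-adversary is *open* until its $n$-th distinct leaf is requested. At that moment we *close it with* some $z\in\{0,1\}$: we fix a game in $\mathcal F_z$ consistent with the earlier answers, and we answer from that game thereafter.

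Let $\mathcal P^z_h$ be the family of games of height $h$ with utilities in $\{0,1\}$, no mixed states, and value $z$.

**Lemma 5.1.** *There is a $q^h$-adversary for $(\mathcal P^0_h,\mathcal P^1_h)$.*

**Proof.** The case $h=0$ is immediate. For $h\ge1$, run the adversary for height $h-1$ in each successor. Call a row *dead* if it contains a successor closed with 0, and a column *dead* if it contains one closed with 1. Other rows and columns are *live*. Close the successor $(r,c)$ by the first applicable rule:

1. If row $r$ is dead, use 0.
2. If column $c$ is dead, use 1.
3. If a row other than $r$ is live, use 0.
4. Otherwise, use 1.

Each closure kills at most one row or column, and the last live row is never killed. Columns die only after $b-1$ rows have died. A live row and a live column therefore remain until at least $2b-1$ successors are closed, which takes at least $q^h$ evaluations.

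Before that point, completing all open successors with value 1 gives a row of ones. Completing them with value 0 gives a column of zeros. The root is pure in both cases, with value 1 and 0 respectively. □

The next lemma is the classical adversary for a max-min formula [1, 3].

**Lemma 5.2.** *Suppose that $(\mathcal F_0,\mathcal F_1)$ has an $n$-adversary. Among games whose root successors all belong to $\mathcal F_0\cup\mathcal F_1$, let $\mathcal F'_1$ contain those with a row entirely in $\mathcal F_1$. Let $\mathcal F'_0$ contain those with a member of $\mathcal F_0$ in every row. Then $(\mathcal F'_0,\mathcal F'_1)$ has a $b^2n$-adversary.*

**Proof.** Close a successor with 0 if it is the last open one in its row, and with 1 otherwise. After fewer than $b^2n$ evaluations, some successor is open, and nothing in its row has been closed with 0. Completing all open successors in $\mathcal F_z$ then gives a game in $\mathcal F'_z$, for either $z$. □

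We create mixed states by adding a generalized Matching Pennies payoff.

**Lemma 5.3.** *For $B\in[0,1]^{b\times b}$, let $\widetilde B_{rc}=B_{rc}+b^2\,\mathbf 1[r=c]-b$. Then $\operatorname{val}(\widetilde B)\in[0,1]$, all optimal strategies of $\widetilde B$ have full support, and $\operatorname{val}(\widetilde B)$ is strictly increasing in each entry of $B$.*

**Proof.** The uniform strategies show that the value lies in $[0,1]$. A row strategy that omits $r$ earns at most $1-b<0$ against column $r$. A column strategy that omits a column gives some other column probability at least $1/(b-1)$. It therefore concedes at least $b^2/(b-1)-b>1$ to the matching row. Neither strategy is optimal.

Finally, let $B'\ge B$ and $B'\ne B$, with $B'\in[0,1]^{b\times b}$. Take an optimal row strategy $x$ of $\widetilde B$ and an optimal column strategy $y$ of $\widetilde{B'}$. Both have full support, so
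$$\operatorname{val}(\widetilde{B'})\ge x^\top\widetilde{B'}y>x^\top\widetilde By\ge\operatorname{val}(\widetilde B).\qquad\square$$

### 5.2. Lower Bounds

**Theorem 5.4.** *For all $0\le k<d$ and $m\ge0$, every deterministic exact algorithm makes at least*
$$\tfrac38\,b\,(b/2)^k\,\Phi(k,m)$$
*evaluations on some game in $\mathcal G(k,m)$.*

**Proof.** Let $P$ be a set of states of height at least 2 that is closed under taking predecessors. Its *frontier* consists of the states outside $P$ whose predecessor is in $P$, or of the root alone if $P$ is empty.

Give each leaf a *base utility* in $\{0,1\}$. For each state of $P$ on the path to the leaf, add $b^2\mathbf 1[r=c]-b$, where $(r,c)$ is the joint action taken there. Apply Lemma 5.3 upward from the frontier. It shows that all states of $P$ are mixed, and that $V(s_0)$ is strictly increasing in the base value of every frontier subgame. Within a frontier subgame, the added amount is constant and does not affect which states are mixed.

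In a frontier subgame of height $h$, determine the base utilities by the $b^2q^{h-1}$-adversary obtained from Lemmas 5.1 and 5.2. Its family $\mathcal F'_1$ is contained in $\mathcal P^1_h$. Every game in its family $\mathcal F'_0$ has value at most $1-1/b$, since player 2 can choose the first column uniformly.

Always close frontier subgames with 1. When the algorithm stops, complete any open ones in $\mathcal F'_1$ as well. The mixed states of the resulting game are exactly those in $P$. If some frontier subgame were still open, completing it in $\mathcal F'_0$ instead would lower $V(s_0)$ without changing any answer. This contradicts exactness, so the algorithm closes every frontier subgame.

It remains to choose $P$. Let $t$ attain the maximum in (1), and let $P_0$ consist of the first $\min\{m,(b^{2t}-1)/(b^2-1)\}$ states in breadth-first order. Its frontier lies at depth at most $t$ and has size
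$$\min\{(b^2-1)m+1,\ b^{2t}\}\ge\tfrac34n_t .$$
Obtain $P$ by adding the top $k$ levels of each subgame on this frontier. Since $t<d-k$, all states of $P$ have height at least 2. Only states of $P_0$ have mixing depth greater than $k$, so the game belongs to $\mathcal G(k,m)$. The number of evaluations is at least
$$\tfrac34n_t\cdot b^{2k}\cdot b^2q^{d-t-k-1}=\tfrac34\,(b^2/q)^{k+1}\,\Phi(k,m),$$
and $b^2/q\ge b/2$. □

The bounds in Theorems 4.6 and 5.4 differ by a factor of less than $62\cdot30^k$. In particular, the optimal deterministic cost on games with at most $m$ mixed states is $\Theta(b\,\Phi(0,m))$, uniformly in $b$, $d$ and $m$.

On $\mathcal G(k,0)$, randomization and perfect move ordering can save at most a further factor $b\cdot2^{O(d)}$.

**Proposition 5.5.** *There is a game in $\mathcal G(k,0)$ on which every run of an exact algorithm, including a randomized algorithm that never errs, makes at least $b^{d+k}$ evaluations.*

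**Proof.** In the construction above, let $P$ consist of the top $k$ levels and let all base utilities be 1. Suppose that one of the $b^{2k}$ frontier subgames has fewer than $b^{d-k}$ evaluated leaves. Then some sequence of $d-k$ columns leads to none of them, whatever rows are played. Setting the unevaluated base utilities of this subgame to 0 lowers its base value to 0, and hence changes $V(s_0)$. □

## 6. Games with Rarely Randomizing Equilibria

Mixing depth takes every subgame into account, including those that optimal play avoids. We now assume only that each player has an optimal strategy that randomizes rarely.

Let $L_j(s)$ be the best guarantee of player 1 from $s$ among behavioral strategies that randomize in at most $j$ states of any play. Let $U_k(s)$ be the corresponding guarantee of player 2, expressed in the utility of player 1. For a function $f$ on states, write $f[s]$ for the matrix $(f(s_{rc}))$. Both quantities equal $u$ at leaves. Elsewhere, a player either acts deterministically or spends one randomization, so
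$$L_j(s)=\max\{\operatorname{lo}(L_j[s]),\ \operatorname{val}(L_{j-1}[s])\},$$
$$U_k(s)=\min\{\operatorname{hi}(U_k[s]),\ \operatorname{val}(U_{k-1}[s])\},$$
where $L_{-1}=-\infty$ and $U_{-1}=+\infty$. This gives a hierarchy
$$L_0\le L_1\le\dots\le L_d=V=U_d\le\dots\le U_1\le U_0,$$
whose two ends are the serialized bounds of [2]. The game has a pure equilibrium exactly when $L_0(s_0)=U_0(s_0)$.

### 6.1. Computing the Value

Algorithm 4 finds a number between $L_j$ and $U_k$ without computing either bound.

```
Algorithm 4: Between_{j,k}(s)

1  if s is a leaf then return u(s)
2  p <- Saddle applied to Between_{j,k}[s], using 2b-1 calls
3  x <- val(Between_{j-1,k}[s]) if j >= 1, else -infinity
4  y <- val(Between_{j,k-1}[s]) if k >= 1, else +infinity
5  return min(y, max(p, x))
```

**Theorem 6.1.** *In every game, $L_j(s)\le\mathrm{Between}_{j,k}(s)\le U_k(s)$. In particular, the algorithm returns $V(s_0)$ if $L_j(s_0)=U_k(s_0)$. With $\rho=j+k$, it makes $q^d$ evaluations if $\rho=0$, and at most $(4bd/\rho)^\rho q^d$ if $1\le\rho\le d$.*

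**Proof.** We use induction on the height, leaves being immediate. By Lemma 4.2 and monotonicity, $p\ge\operatorname{lo}(L_j[s])$ and $x\ge\operatorname{val}(L_{j-1}[s])$. Hence $\max\{p,x\}\ge L_j(s)$. Also $y\ge\operatorname{val}(L_j[s])\ge L_j(s)$, which proves the lower bound.

For the upper bound, $p\le\operatorname{hi}(U_k[s])$ and $x\le\operatorname{val}(U_k[s])\le\operatorname{hi}(U_k[s])$, while $y\le\operatorname{val}(U_{k-1}[s])$. The output is thus at most both terms defining $U_k(s)$.

Let $T_\rho(h)$ be the largest cost at height $h$ when $j+k=\rho$, and let $T_{-1}=0$. Then $T_\rho(0)=1$ and
$$T_\rho(h)\le qT_\rho(h-1)+2b^2T_{\rho-1}(h-1).$$
It follows that
$$T_\rho(d)\le\sum_{i=0}^{\rho}\binom di(2b^2)^iq^{d-i}.$$
The stated bound follows from $1\le2b^2/q\le4b/3$ and $\sum_{i\le\rho}\binom di\le(ed/\rho)^\rho$. □

**Theorem 6.2.** *Consider a deterministic algorithm that returns $V(s_0)$ whenever $L_j(s_0)=U_k(s_0)$. Its worst-case cost on such games is at least $q^d$. If $\rho=j+k\le d-2$, it is also at least $b^{2\rho}q^{d-\rho-2}$.*

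**Proof.** Let $\mathcal R^z(j,k)$ be the family of games with $L_j=U_k=z$ at the root. An $n$-adversary for $(\mathcal R^0(j,k),\mathcal R^1(j,k))$ forces $n$ evaluations. Games without mixed states have $L_0=U_0$, so Lemma 5.1 gives the first claim.

We next turn an $n$-adversary for parameters $(j,0)$ at height $h$ into a $b^{2k}n$-adversary for parameters $(j,k)$ at height $h+k+1$. Apply Lemma 5.2 $k$ times. In one resulting family, player 1 can force a subgame in $\mathcal R^1(j,0)$ by pure moves, so $L_j\ge1$. In the other, player 2 can play uniformly for $k$ stages. This reaches $\mathcal R^0(j,0)$ with probability at least $b^{-k}$, and otherwise reaches $\mathcal R^1(j,0)$. Hence $U_k\le1-b^{-k}$.

Rescale the utilities affinely so that the two cases become $L_j\ge1$ and $U_k\le0$. Make this game the successor $(1,1)$ of a new root. All other successors are constant games, with utility 1 in the first row and 0 elsewhere. In the first case, row 1 and column 2 show that the new game is in $\mathcal R^1(j,k)$. In the second case, row 2 and column 1 show that it is in $\mathcal R^0(j,k)$.

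Now start from Lemma 5.1 at height $d-\rho-2$. Apply the construction with the players exchanged to pass from $(0,0)$ to $(j,0)$. Then apply it as described to pass to $(j,k)$. □

For $\rho=0$, the optimal deterministic cost is therefore exactly $(2b-1)^d$. For $\rho\le d-2$, both bounds equal $b^{d+\rho}$ up to a factor $b^2\,2^{O(d)}$.

### 6.2. Computing Strategies

Unlike the algorithm of Section 4, Algorithm 4 produces neither a strategy nor a certificate of the value. This limitation cannot be removed.

**Proposition 6.3.** *Let $d\ge1$.*

*(a) Every deterministic exact algorithm evaluates all $b^{2d}$ leaves of some game with a pure equilibrium.*

*(b) Suppose that a deterministic algorithm outputs, for every game with a pure equilibrium, a first move used by some optimal strategy of player 1. Then it makes at least $b^{2d-2}$ evaluations on one of these games.*

**Proof.** Start from a leaf with utility 0 or 1 and apply Lemma 5.2 $h$ times. This gives a $b^{2h}$-adversary for two families with utilities in $\{0,1\}$. Games in $\mathcal F_1$ have $L_0=U_0=1$, and games in $\mathcal F_0$ have $V\le1-b^{-h}$. Taking $h=d$ and closing with 1 proves (a).

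For (b), run this adversary with $h=d-1$ in the successors $(1,1)$ and $(2,1)$, always closing with 1. Let the other successors be constant games, with utility 1 in rows 1 and 2 and utility 0 elsewhere. The answers are always consistent with a game that has a pure equilibrium.

Suppose that the algorithm outputs row $r$ after fewer than $b^{2d-2}$ evaluations. Both subgames are then open. If $r\le2$, complete the successor $(r,1)$ in $\mathcal F_0$. Complete every other open subgame in $\mathcal F_1$. The resulting game has $L_0=U_0=1$, but row $r$ yields less than 1 against column 1. No utility exceeds 1, so no optimal strategy uses row $r$. □

## 7. Conclusion and Future Research

We have related the cost of solving a uniform simultaneous move game without chance events to the number and placement of its mixed states. In the deterministic worst case, a pure stage contributes a factor $2b-1$ and a mixed stage contributes $\Theta(b^2)$, even when the algorithm must discover which is which. If only the equilibrium strategies are known to randomize rarely, the value remains cheap to compute, but finding an optimal move can cost as much as a full search of depth $d-1$.

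Two gaps remain. The bounds for $\mathcal G(k,m)$ differ by a constant factor for each unit of $k$. For fixed $b$ and $\rho\ge1$, the bounds of Section 6.1 differ by a factor of order $d^\rho$. We also do not know the exact randomized branching factor for games without mixed states, which lies between $b$ and $2b-1$ for algorithms that never err.

We have not run experiments, and our constants are too large to predict a speed-up on the small benchmark instances of [2]. Combining the certified bounds with move ordering and the double-oracle method is a natural next step.
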